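# Local Minima of Reconstruction ICA for Pólya Frequency Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all local minima of the population objective of reconstruction ICA (RICA) for orthogonal mixtures of i.i.d. non-Gaussian sources with a symmetric, unit-variance Pólya frequency law, such as the Laplace or logistic law. For penalty weights $0<\lambda\le 1/10$, in every dimension and at every width, the nonzero features at a local minimum are distinct true sources. Every other stationary point has a direction of negative curvature. The same technique excludes spurious local minima for the population objectives of Infomax and orthogonally constrained ICA with the $\ell_1$ or $\log\cosh$ contrast. There the sources may have different laws in this class, and one may be Gaussian. For i.i.d. symmetric sources with an atom at zero, on the other hand, we construct local minima of RICA that recover no source.

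## 1 Introduction

Distributed first-order methods can fit very large nonconvex models, but their guarantees usually stop at stationarity. Li, Andersen and Smola [11] give such a guarantee for the delayed proximal gradient method D2P, and note that it may be a modest one. Their nonconvex application is RICA [10], whose population form is

$$\text{minimize } F(X):=\mathbb E\Big[\tfrac12\|X^\top Xd-d\|_2^2+\lambda\|Xd\|_1\Big]\ \text{ for } X\in\mathbb R^{\ell\times p}. \tag{1}$$

Here $d\in\mathbb R^p$ is an observation and the $\ell$ rows of $X$ are features. Stationarity alone does not say whether the features have learned anything. We answer this question in the standard whitened ICA model $d=Os$, where $O$ is orthogonal and the sources $s_1,\dots,s_p$ are independent with unit variance.

There are two difficulties. The rows interact, so a theorem about a single feature on the sphere does not apply. When $\ell>p$ they also cannot all be orthogonal and nonzero. Moreover, the $\ell_1$ term depends on the entire source distribution, so cumulant identities are unavailable.

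We address both with perturbations of rank two. One row moves toward a source, and the other rows compensate in proportion to their loadings on that source. An integration by parts in the frequency domain shows that the gain in the first row exceeds the total loss in the others. For symmetric Pólya frequency sources this gives two results.

- **RICA (Theorem 5).** For i.i.d. non-Gaussian sources and $0<\lambda\le1/10$, the local minima of (1) are exactly the matrices whose nonzero rows are distinct columns of $O$, up to sign and one explicit scale. A local minimum can omit sources, but it cannot mix or duplicate them.
- **Classical ICA (Theorem 7).** If at most one source is Gaussian, every local minimum of the population Infomax objective or orthogonally constrained contrast is global and separates all sources. This covers the $\ell_1$ and $\log\cosh$ contrasts.

Some assumption on the sources is necessary. Theorem 8 constructs mixed local minima for exactly sparse sources, including the Bernoulli–Gaussian model at every sparsity level.

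## 2 Related Work

Global landscape results for ICA mostly concern fourth-order contrasts or one component at a time. Kurtosis admits a deflation method without spurious optima [5], a fourth-order tensor objective recovers all components together [6], and $\ell_4$ maximization over the orthogonal group is studied in [19]. Single-component results for nonpolynomial contrasts are available for strongly super-Gaussian sources [14] and for Bernoulli–Gaussian sources [3, 16]. For simultaneous estimation, the true solution is known to be locally stable under suitable conditions [1, 7, 8]. It is also the unique *sharp* local minimum of an $\ell_1$ dictionary objective with a different normalization [18]. The one-bit-matching conjecture asserts that a roughly matched contrast suffices for separation; [12] treats global optima under a truncated moment model. Multimodal sources can produce mixed local minima of the entropy contrast [17]. Closest to our setting, [13] shows that the $L_2$ coherence cost used in overcomplete ICA has global minima with duplicated features.

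Our results go beyond this work in two respects. They classify all local minima of objectives that couple every feature, using the exact nonpolynomial contrast. They also cover arbitrary width and a soft reconstruction penalty, with a range of $\lambda$ independent of $\ell$ and $p$. We know of no earlier result of this kind. Two ingredients are borrowed: Gaussian scale mixtures [2, 14], and the device of testing curvature toward a dominant coordinate, which is familiar from single-component analyses.

## 3 The Landscape of Reconstruction ICA

### 3.1 Sources and Contrasts

**Assumption 1 (Pólya Frequency Sources)** *The sources are independent, and*

$$\mathbb E e^{\mathrm i\omega s_l}=e^{-\beta_{l0}\omega^2/2}\prod_{m\ge1}\frac1{1+\beta_{lm}\omega^2/2},\qquad \beta_{lm}\ge0,\quad\sum_{m\ge0}\beta_{lm}=1 .$$

These are the symmetric unit-variance Pólya frequency laws [15]. They include the Laplace, logistic and hyperbolic secant laws, with or without added Gaussian noise. Source $l$ is Gaussian exactly when $\beta_{l0}=1$.

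We call a convex function $G$ an *admissible contrast* if

$$G(y)=\int_0^\infty\frac{1-\cos\omega y}{\omega^2}\,k(\omega)\,d\omega$$

for a positive, bounded, nonincreasing and continuously differentiable function $k$ on $(0,\infty)$. Examples are $|y|$, with $k=2/\pi$, and $\log\cosh y$, with $k=\omega/\sinh(\pi\omega/2)$. The class is closed under rescaling of $y$ and of $G$.

Replacing $X$ by $XO$, we assume from now on that $d=s$.

### 3.2 Curvature of a Single Feature

Let Assumption 1 hold, let $G$ be admissible, and put $N(x)=\mathbb EG(\langle x,s\rangle)$. Fix $x\ne0$. Write $t=\|x\|^2$, and call $\alpha_l=x_l^2/t$ the *share* of source $l$. Let $\varphi(\omega)$ be the characteristic function of $\langle x,s\rangle$, and set

$$y_{lm}=\tfrac12\beta_{lm}x_l^2\omega^2,\qquad q_{lm}=\frac{y_{lm}}{1+y_{lm}},\qquad \sigma=\sum_l\Big(y_{l0}+\sum_{m\ge1}q_{lm}\Big)=-\frac{\omega\varphi'}{2\varphi}.$$

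Since $0<\varphi\le(1+t\omega^2/2)^{-1}$, the measure $d\mu=\varphi k\,d\omega$ on $(0,\infty)$ is finite. Define

$$A=\int d\mu,\qquad \Delta_l=\sum_{m\ge1}\beta_{lm}\int q_{lm}\,d\mu,\qquad C_l=2\sum_{m\ge1}\beta_{lm}\int q_{lm}(1-q_{lm})\,d\mu,$$

together with $\Lambda_l=A-\Delta_l>0$ and $\bar\Lambda=\sum_l\alpha_l\Lambda_l$. We abbreviate $H_x[z]=z^\top\nabla^2N(x)z$.

**Lemma 2** *The function $N$ is $C^2$ away from the origin, and*

$$\partial_lN(x)=\Lambda_lx_l,\qquad H_x[z]\le\sum_l(\Lambda_l-C_l)z_l^2\le A\|z\|^2 .$$

*Proof.* We have $N=\int(1-\varphi)\omega^{-2}k\,d\omega$. Put $h_l=1-\sum_{m\ge1}\beta_{lm}q_{lm}\in[0,1]$. Then

$$\partial_l\varphi=-\omega^2x_lh_l\varphi,\qquad x_l\partial_lh_l=-2\sum_{m\ge1}\beta_{lm}q_{lm}(1-q_{lm}).$$

Differentiating under the integral gives the gradient formula and

$$H_x[z]=\sum_l(\Lambda_l-C_l)z_l^2-\int\omega^2\Big(\sum_lh_lx_lz_l\Big)^2d\mu .$$

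To justify this, note that $\sum_l\omega^2x_l^2h_l=2\sigma\le-2\log\varphi$. The differentiated integrands are therefore bounded by a constant times $\varphi^{3/4}\le(1+t\omega^2/2)^{-3/4}$, locally uniformly in $x\neq0$. ∎

The next lemma compares the concavity $C_l$ with the gradient deficit $\Delta_l$.

**Lemma 3** *The inequalities*

$$\Delta_l\le\frac b2A,\qquad C_l\ge\frac{2-b}{1+b}\,\Delta_l$$

*hold with $b=\max_r\alpha_r$, and hence with $b=1$. If $\alpha_l\le\frac12$, they also hold with $b=\frac12$.*

*Proof.* Fix $m\ge1$ and let $q=q_{lm}$. We first show that $\sigma\ge q/b$.

Suppose $b=\max_r\alpha_r$. Each of the numbers $y_{rm'}$ is at most $Y=bt\omega^2/2$, and their sum is $Y/b$. Hence $\sigma\ge Y/(b(1+Y))\ge q/b$.

Suppose instead that $\alpha_l\le\frac12$, and take $Y=(1-\alpha_l)t\omega^2/2$. The sources other than $l$ contribute at least $Y/(1+Y)\ge q$ to $\sigma$. Hence $\sigma\ge2q$.

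Now integrate the derivatives of $\omega\varphi k$ and $\omega q\varphi k$ over $(0,\infty)$. The boundary terms vanish, $k'\le0$, and $\omega q'=2q(1-q)$. This gives

$$2\int\sigma\,d\mu\le A,\qquad 2\int q(q+\sigma)\,d\mu\le3\int q\,d\mu .$$

Thus $\int q\,d\mu\le bA/2$ and $2\int q^2d\mu\le\frac{3b}{1+b}\int q\,d\mu$. Multiply by $\beta_{lm}$ and sum over $m$. ∎

Fix a source $j$ and write $\alpha=\alpha_j$. The vector $w=e_j-x_jx/t$ turns $x$ toward that source. Define

$$g=\bar\Lambda-\Lambda_j=\sum_{l\ne j}\alpha_l(\Delta_j-\Delta_l),\qquad R=\bar\Lambda-\alpha\Lambda_j-H_x[w],\qquad \theta=\max\{0,1-\tfrac32\alpha\}.$$

If $\Delta_j=\max_l\Delta_l$, then $0\le g\le(1-\alpha)\Delta_j$.

**Lemma 4** *We have*

$$R\ge(1-\alpha)g+(1-\alpha)^2C_j+\alpha\sum_{l\ne j}\alpha_lC_l. \tag{2}$$

*For any $x'\ne0$, with primes denoting its quantities,*

$$H_{x'}[x]\le t\big(\Lambda'_j+(1-\alpha)\Delta'_j-\alpha C'_j\big)\le t(\Lambda'_j+\theta\Delta'_j). \tag{3}$$

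*Proof.* For (2), apply Lemma 2 with $w_j^2=(1-\alpha)^2$ and $w_l^2=\alpha\alpha_l$ for $l\ne j$. Subtract the result from $\bar\Lambda-\alpha\Lambda_j=\sum_{l\ne j}\alpha_l\Lambda_l$.

For (3), Lemma 2 gives $H_{x'}[x]\le t[(1-\alpha)A'+\alpha(\Lambda_j'-C_j')]$, and Lemma 3 gives $C'_j\ge\Delta'_j/2$. ∎

For a matrix with rows $x_k$ we attach row indices, as in $t_k,A_k,\bar\Lambda_k,\Lambda_{kl},\Delta_{kl}$ and $H_k$. The matrix of gradients is $\Gamma=(\Lambda_{kl}X_{kl})$, with rows $\Gamma_k$. All matrix norms are Frobenius norms.

### 3.3 Perturbations of Rank Two

For RICA take $G(y)=\lambda|y|/2$. Then

$$\Phi(X):=\tfrac12F(X)=\tfrac14\|M-I\|^2+\sum_kN(x_k),\qquad M=X^\top X .$$

Each source is a centered Gaussian with random variance $v_l=\beta_{l0}+\sum_{m\ge1}\beta_{lm}E_{lm}$, where the $E_{lm}$ are independent standard exponentials. Put $Z=\sum_lv_lx_l^2$ and $\kappa=\lambda/\sqrt{2\pi}$. Gaussian integration gives

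$$N=t\bar\Lambda=\kappa\,\mathbb EZ^{1/2},\qquad A=\kappa\,\mathbb EZ^{-1/2},\qquad\Lambda_l=\kappa\,\mathbb E[v_lZ^{-1/2}].$$

Consequently

$$t\bar\Lambda^2\le\kappa^2\le tA\bar\Lambda,\qquad \Lambda_l\ge0.857\,\kappa/\sqrt t. \tag{4}$$

The first two bounds are Cauchy–Schwarz. For the third, Hölder's inequality gives $\mathbb Ev_l^{2/3}\le(\mathbb E[v_lZ^{-1/2}])^{2/3}t^{1/3}$. By concavity, $\mathbb Ev_l^{2/3}\ge\int_0^\infty v^{2/3}e^{-v}dv>0.9027$.

Let $X$ be stationary with no zero rows. Then $X(I-M)=\Gamma$, and taking the inner product of row $i$ with $x_i$ shows that

$$\delta_i:=1-t_i-\bar\Lambda_i=\frac1{t_i}\sum_{k\ne i}\langle x_k,x_i\rangle^2\ge0. \tag{5}$$

The second derivative of $\Phi$ in direction $V$ is

$$Q=\tfrac12\|X^\top V+V^\top X\|^2-\langle I-M,V^\top V\rangle+\sum_kH_k[V_k].$$

Fix a row $x=x_i$ and drop its index. Take $V=e_iz^\top-ux^\top$ and put $r=z-X^\top u$. Homogeneity of $N$ gives $\nabla^2N(x)x=0$, so

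$$Q=t\|r\|^2+\langle x,r\rangle^2-z^\top(I-M)z+2u_i\langle\Gamma_i,z\rangle-t\bar\Lambda\|u\|^2+H_i[z]+\sum_{k\ne i}u_k^2H_k[x]. \tag{6}$$

### 3.4 Landscape Analysis

Let $\rho$ be the largest root of $\rho(1-\rho^2)=\frac\lambda2\mathbb E|s_1|$. Call $X$ *pure* if its nonzero rows are $\pm\rho$ times distinct columns of $O$.

**Theorem 5** *Suppose that the sources satisfy Assumption 1, are identically distributed, and are not Gaussian. Let $0<\lambda\le1/10$, and let $\ell,p\ge1$ be arbitrary.*

1. *At every stationary point of $F$ that is not pure, the second derivative of $F$ is negative along some direction of rank at most two that vanishes on the zero rows.*
2. *The local minima of $F$ are exactly the pure matrices.*
3. *A pure matrix is a global minimum exactly when it has $\min\{\ell,p\}$ nonzero rows.*

*Proof.* Delete the zero rows of a stationary point $X$. Suppose that some row remains and that $Q\ge0$ for all directions in (6). We show that $X$ is pure.

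Choose $(i,j)$ to maximize $\Delta_{ij}$, and call the maximum $\Delta>0$. Let $\alpha$ be the share of source $j$ in row $i$. Because the sources have the same law, this is the largest share in that row. Put $D=\Delta/\bar\Lambda_i$. Lemma 3 and $A_i\le\bar\Lambda_i+\Delta$ give

$$D\le\frac{\alpha}{2-\alpha}\le1 . \tag{7}$$

Next insert Lemma 3 with $b=\alpha$ into (2). The resulting bound is a sum over $l\ne j$ of $\alpha_l$ times an affine function of $\Delta_{il}\in[0,\Delta]$. Evaluating this function at the two endpoints gives, for row $i$,

$$R\ge(1-\alpha)c\,\Delta,\qquad c:=\frac{\min\{2-\alpha,\,3-3\alpha\}}{1+\alpha}. \tag{8}$$

*Step 1: no row is too short.* Let $L=\max_k\bar\Lambda_k$. In this step only, $x,t,\delta$ refer to a row attaining $L$. Taking $z=x$ and $u=0$ in (6) gives $L\le2t$. By (4), $L^3\le2\kappa^2$, so $L<1/3$.

Now take $z=(1-L)x$ and $u=Xx$. Then $r=\nabla N(x)-Lx$ is orthogonal to $x$. The numbers $\Lambda_l$ of this row lie in an interval of length $\Delta$, so $\|r\|^2\le t\Delta^2/4$.

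Every row of $V$ is a multiple of $x$. The coefficient is $\delta$ in the chosen row, and the squares of the other coefficients sum to $\delta t$. Since $A_k\le L+\Delta$ for all $k$,

$$0\le Q/t\le\tfrac14t\Delta^2-\delta^2L+\delta t\Delta .$$

If $\delta L>t\Delta$, dividing by $\delta$ gives $\delta L\le\Delta(t+L/4)$. In either case, therefore, $\delta L\le\Delta(t+L)\le DL(1-\delta)$. Thus $1-\delta\ge1/(1+D)$, and (4) yields

$$\kappa^2\ge L^2\Big(\frac1{1+D}-L\Big). \tag{9}$$

The function $L^2(\frac12-L)$ increases on $[0,\frac13]$, and at $L=1/16$ it exceeds $1/(200\pi)\ge\kappa^2$. Hence $L<1/16$.

*Step 2: all gradient coefficients are comparable.* Put $\Lambda_{\min}=\min_{k,l}\Lambda_{kl}$ and $\zeta=1.03\,(1-\Lambda_{\min}/\bar\Lambda_i)\ge0$. We claim that

$$\zeta\le0.448,\qquad\zeta\le0.3\ \text{ if }\alpha\le\tfrac12,\qquad\zeta\le1.6D. \tag{10}$$

Since $t_k\le1$, inequalities (4), (7) and (9) give

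$$\Lambda_{\min}\ge0.857\,\bar\Lambda_i\sqrt{15/16-\alpha/2}.$$

This proves the first two bounds. It also gives $1-\Lambda_{\min}/\bar\Lambda_i<0.434$.

For the third bound, consider a row with $A_k<L$. By (4) and (5),

$$\kappa^2\le A_k\bar\Lambda_k(1-\bar\Lambda_k)\le A_k^2-A_k^3 .$$

Combine this with (9) and $L^3-A_k^3\le\frac32L(L^2-A_k^2)$. With $y=1-A_k/L$ and $y_0=\frac{16}{29}D$, we obtain

$$y(2-y)\le\frac{32}{29}\cdot\frac D{1+D}\le y_0(2-y_0),$$

so $y\le y_0$. Every row therefore has $A_k\ge(1-\frac{16}{29}D)\bar\Lambda_i$. Subtracting $\Delta$ gives $\Lambda_{\min}\ge(1-\frac{45}{29}D)\bar\Lambda_i$, which proves (10).

*Step 3: turn row $i$ toward source $j$.* From now on, unindexed quantities refer to row $i$. Put $\Lambda=\Lambda_{ij}$ and $\gamma=1-\Lambda$, and define

$$\eta=1-t/\gamma,\qquad B=1-\alpha+\alpha\eta,\qquad Y=M_{jj}-\gamma,\qquad\xi=\Lambda-\Lambda_{\min}.$$

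By (5), $\gamma\eta=\delta+g\ge g\ge0$. Thus $0\le\eta<1$.

Take $z=\gamma e_j$ and $u=Xe_j$ in (6). Stationarity gives $\langle x,r\rangle=0$ and

$$\|Me_j\|^2=M_{jj}-S,\qquad S:=\sum_k\Lambda_{kj}X_{kj}^2 .$$

Hence $\|r\|^2=\gamma^2-2\gamma M_{jj}+M_{jj}-S$. We also have $H_i[e_j]=H_i[w]=\bar\Lambda-\alpha\Lambda-R$. Finally, (3) gives

$$\sum_{k\ne i}X_{kj}^2H_k[x]\le t(S-\Lambda t\alpha)+t(M_{jj}-t\alpha)\theta\Delta .$$

When these are substituted into (6), the terms containing $S$ cancel. Using $M_{jj}-t\alpha=\gamma B+Y$, we are left with

$$Q\le\gamma^2(-R+\eta g-\alpha\Lambda\eta^2)+(\gamma^2\eta-tg)Y+t(\gamma B+Y)\theta\Delta. \tag{11}$$

The coefficient $\gamma^2\eta-tg$ lies in $[0,\gamma^2\eta]$.

To bound $Y$, use $M_{jj}^2\le\|Me_j\|^2$ and $S\ge\Lambda M_{jj}-\xi(\gamma B+Y)$. These give $M_{jj}Y\le\xi(\gamma B+Y)$. If $Y>0$, then $M_{jj}\ge\gamma$, and so

$$Y\le K\xi B,\qquad\gamma B+Y\le K\gamma B,\qquad K:=\frac\gamma{\gamma-\xi}.$$

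Both bounds are trivial if $Y\le0$. Since $\xi\le0.434/16$ and $\gamma\ge15/16$, we have $1\le K\le1.03$. It follows that $K\xi\le\zeta\bar\Lambda-g$.

Insert these bounds into (11), and then use (8) and $g\le(1-\alpha)\Delta$. The result is

$$\frac Q{\gamma^2\bar\Lambda}\le-(1-\alpha)cD+(1-\alpha)(\alpha D+\zeta)\eta-\alpha(1-\zeta)\eta^2+1.03\,\theta DB(1-\eta). \tag{12}$$

*Step 4: row $i$ is not mixed.* Suppose $\alpha<1$. Maximizing the two middle terms of (12) over $\eta$ shows that $Q<0$ whenever $T_1+T_2<c$, where

$$T_1=\frac{(1-\alpha)(\alpha D+\zeta)^2}{4\alpha D(1-\zeta)},\qquad T_2=\frac{1.03\,\theta B(1-\eta)}{1-\alpha}.$$

First let $\alpha\le\frac12$. By (7), (10) and the inequality $(1-\alpha)(\alpha+1.6)\le0.81(2-\alpha)$,

$$T_1\le\frac{(1-\alpha)(\alpha+1.6)^2}{2.8(2-\alpha)}\le\frac{0.81\cdot2.1}{2.8}<0.61 .$$

Also $B(1-\eta)\le1-\alpha$ in this range. Therefore

$$T_1+T_2<1.64-1.545\alpha<\frac{5-4\alpha}3\le\frac{2-\alpha}{1+\alpha}=c .$$

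Now let $\alpha>\frac12$. For $D\le0.28$ use $\zeta\le1.6D$. For $0.28\le D\le1$ use $\zeta\le0.448$ and convexity in $D$. Together these give

$$\frac{(\alpha D+\zeta)^2}{\alpha D}\le\frac{\max\{0.28(\alpha+1.6)^2,\ (\alpha+0.448)^2\}}{\alpha}\le2.47 .$$

The last step follows by convexity in $\alpha$ and evaluation at $\frac12$ and $1$. Thus $T_1\le1.12(1-\alpha)$.

If $\alpha\ge\frac23$, then $T_2=0$ and $c\ge1.5(1-\alpha)$. If $\frac12<\alpha<\frac23$, then $\theta\le\frac12(1-\alpha)$ and $B(1-\eta)\le\frac1{4\alpha}\le\frac98(1-\alpha)$. In this case $T_2\le0.58(1-\alpha)$, while $c\ge1.8(1-\alpha)$.

In all cases $Q<0$, a contradiction.

*Step 5: remove the row.* We have shown that $\alpha=1$, and (12) now forces $\eta=0$. Thus $x_i$ is a multiple of $e_j$ and $\delta_i=0$. By (5), column $j$ has no other nonzero entry, and

$$\sqrt t\,(1-t)=\tfrac\lambda2\mathbb E|s_1| .$$

The choice $z=x$, $u=0$ gives $1-t=\bar\Lambda\le2t$. This selects the root $\sqrt t=\rho$.

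Delete row $i$ and column $j$. The remaining matrix satisfies the same hypotheses in dimension $p-1$. Induction proves part 1, and shows that every local minimum is pure.

*Step 6: the converse.* Concavity of the square root in $N(x)=\kappa\,\mathbb EZ^{1/2}$ gives $N(x)\ge\frac\lambda2\mathbb E|s_1|\,\|x\|$. Also $\|M\|^2=\|XX^\top\|^2\ge\sum_k\|x_k\|^4$. Hence

$$\Phi(X)\ge\frac p4+\sum_k\chi(\|x_k\|),\qquad\chi(a)=\frac{a^4-2a^2}4+\frac\lambda2\mathbb E|s_1|\,a,$$

with equality at pure matrices. Both $0$ and $\rho$ are local minima of $\chi$ on $[0,\infty)$, which proves part 2.

Finally, $F$ is coercive, so it has a global minimum, and that minimum is pure. Since $\chi(\rho)\le\chi(1)<0$, each additional nonzero row lowers the value of a pure matrix. This proves part 3. ∎

Excess width therefore disappears exactly. Under these hypotheses, a local minimum of the shape $10^6\times10^4$ used in [11] has at least 99% zero rows.

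There is also an asymptotic consequence for samples. Let $F_n$ be the average of the loss in (1) over $n$ independent observations.

**Corollary 6** *Assume the hypotheses of Theorem 5 and fix $r>0$. Almost surely, the following holds. If each $X_n$ minimizes $F_n$ over the ball of radius $r$ around $X_n$, then the distance from $X_n$ to the pure matrices tends to zero.*

*Proof.* The empirical second moment matrix $\Sigma_n$ tends to $I$, and $F_n\to F$ locally uniformly. Put $M_n=X_n^\top X_n$. Differentiating $F_n(aX_n)$ at $a=1$ gives $\operatorname{tr}(M_n^2\Sigma_n)\le\operatorname{tr}(M_n\Sigma_n)$, so the sequence $X_n$ is bounded. Every limit point minimizes $F$ on the open ball of radius $r$ around it, and is therefore pure. ∎

## 4 Further Applications and a Counterexample

### 4.1 Orthogonal ICA and Infomax

Lemmas 2–4 did not require identical sources or the $\ell_1$ contrast. They also apply to the objective behind symmetric FastICA [9] and to Infomax [4]:

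$$J_{\rm orth}(X)=\sum_kN(x_k)\ \text{ on } \{X^\top X=I\},\qquad J_{\rm info}(X)=\sum_kN(x_k)-\log|\det X| .$$

Here $X$ is $p\times p$. For Infomax, any invertible mixing matrix can be absorbed into $X$.

**Theorem 7** *Let Assumption 1 hold with at most one Gaussian source, and let $G$ be admissible. For each of $J_{\rm orth}$ and $J_{\rm info}$, every critical point with positive semidefinite Hessian is a scaled permutation matrix and a global minimum. For $J_{\rm orth}$, derivatives are Riemannian.*

*Proof for $J_{\rm orth}$.* Delete every row with a single nonzero entry, together with its column. If anything remains, it involves a non-Gaussian source. Choose $(i,j)$ to maximize $\Delta=\Delta_{ij}>0$, so that $\alpha=X_{ij}^2\in(0,1)$.

At a critical point, $\Gamma=X\Sigma$ with $\Sigma$ symmetric. The Riemannian Hessian is $\sum_kH_k[V_k]-\operatorname{tr}(V\Sigma V^\top)$. The direction $V=e_ie_j^\top-Xe_jx_i^\top$ is tangent, and its $i$th row is $w$. By (3), the Hessian along it satisfies

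$$Q=-R+\sum_{k\ne i}X_{kj}^2\big(H_k[x_i]-\Lambda_{kj}\big)\le-R+\sum_{k\ne i}X_{kj}^2\big((1-\alpha)\Delta_{kj}-\alpha C_{kj}\big).$$

If $\alpha\le\frac12$, then (2) and Lemma 3 give $R\ge(1-\alpha)^2\Delta$. The last sum is at most $(1-\alpha)(1-\frac32\alpha)\Delta$, which is smaller.

If $\alpha>\frac12$, then $X_{kj}^2<\frac12$ for $k\ne i$. Hence $C_{kj}\ge\Delta_{kj}$, and the sum is nonpositive. Meanwhile $R\ge\frac12(1-\alpha)^2\Delta>0$.

In both cases $Q<0$, so $X$ must be a signed permutation matrix. All such matrices have the same value, and a global minimum exists. Hence they are all global minima.

*Proof for $J_{\rm info}$.* At a critical point $X^{-1}=\Gamma^\top$. In particular,

$$t_k\bar\Lambda_k=1,\qquad\sum_k\Lambda_{kj}X_{kj}^2=1 .$$

If a row has a single nonzero entry, that entry is therefore alone in its column. Delete such rows and columns as before. If anything remains, choose $(i,j)$ to maximize $\varepsilon=\Delta_{ij}/A_i\in(0,\frac12]$. Drop the index $i$, and write $\Delta=\Delta_{ij}$.

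Put $h=1+\theta\varepsilon/(1-\varepsilon)$, so that (3) gives $H_k[x]\le th\Lambda_{kj}$. Take $V_i=w$ and $V_k=-X_{kj}x/(th)$ for $k\ne i$. Let $U=\bar\Lambda-\alpha\Lambda_{ij}$. Then $U\le(1-\alpha)A$ and $\sum_{k\ne i}\Lambda_{kj}X_{kj}^2=tU$.

The matrix $V\Gamma^\top$ vanishes outside row and column $i$. The determinant term contributes

$$\operatorname{tr}\big((V\Gamma^\top)^2\big)=\alpha g^2/\bar\Lambda-2U/h$$

to the Hessian. Row $i$ contributes $U-R$, and the other rows contribute at most $U/h$.

Lemma 3 gives $g\le(1-\alpha)\Delta\le(1-\alpha)\bar\Lambda$. The first term of (2) therefore absorbs $\alpha g^2/\bar\Lambda$, and

$$Q\le(1-\alpha)\left[\frac{\theta\Delta}{1-(1-\theta)\varepsilon}-(1-\alpha)C_{ij}\right].$$

The bracket is negative by Lemma 3:

- If $\alpha\le\frac12$, then $\varepsilon\le\frac14$ and $C_{ij}\ge\Delta$. Moreover $1-\frac32\alpha<(1-\alpha)(1-\frac38\alpha)$.
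- If $\frac12<\alpha<\frac23$, then $\varepsilon\le\frac13$ and $C_{ij}\ge\frac45\Delta$. The first term is at most $\frac34(1-\alpha)\Delta$.
- If $\alpha\ge\frac23$, then $\theta=0$ and $C_{ij}>0$.

Thus $X$ is a scaled permutation matrix. The scale of source $j$ is the unique positive critical point of the strictly convex function $\mathbb EG(as_j)-\log a$, so all these points have the same value. A global minimum exists because $G$ grows at least linearly. ∎

### 4.2 Exactly Sparse Sources

One might expect sources with exact zeros to be the easiest case for an $\ell_1$ penalty. In fact they create mixed local minima.

**Theorem 8** *Let the sources be i.i.d. and symmetric, with unit variance and $\pi_0=\mathbb P(s_1=0)>0$. Let $p$ be a multiple of $7$, let $\ell\ge p$, and let $0<\lambda\le1/10$. Then $F$ has a strict local minimum of rank $p$ in which every nonzero row mixes four sources with weights of equal magnitude. The same holds for $J_{\rm orth}$ with $G(y)=|y|$.*

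*Proof.* Let $W$ be block diagonal, with every block equal to the classical circulant weighing matrix with first row $\frac12(-1,1,1,0,1,0,0)$. This matrix is orthogonal.

*Rigidity.* We first show that

$$\|W^\top V+V^\top W\|^2\ge\tfrac16\|V\|^2\quad\text{if $V$ is supported on the support of $W$.} \tag{13}$$

It suffices to treat one block. The left side equals $\|WV^\top+VW^\top\|^2$. By cyclic symmetry we may consider one Fourier mode,

$$V_{i,i+m}=W_{i,i+m}\,z^ia_m,\qquad z^7=1,\quad m\in\{0,1,2,4\},$$

with indices modulo $7$. For $m\in\{1,2,4\}$ put $b_m=a_m-a_0$ and $f_m=b_{2m}-(1-z^m)b_m$. Entry $(i,i+m)$ of $WV^\top+VW^\top$ is $z^if_m/4$, and entry $(i,i)$ is $z^i\sum_ma_m/2$. The ratio of squared norms in (13) is therefore

$$\frac{\frac12\|f\|^2+|\sum_ma_m|^2}{\|a\|^2}\ge\frac{\frac12\|f\|^2+|\sum_ma_m|^2}{\|b\|^2+\frac14|\sum_ma_m|^2}.$$

If $z=1$, then $\|f\|=\|b\|$. Otherwise the three numbers $|1-z^m|^2$ are the roots of $y^3-7y^2+14y-7$, and $(1-z)(1-z^2)(1-z^4)=\pm\mathrm i\sqrt7$. The map $b\mapsto f$ then has a determinant of squared modulus $8$ and an adjugate of squared norm $14+7+3=24$. Hence $\|b\|^2\le3\|f\|^2$, which proves (13).

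*The kink.* Pad $W$ with zero rows. Let $\nu=\mathbb E|\langle w,s\rangle|\le1$, which is the same for all nonzero rows $w$ of $W$. Split any matrix into its parts on and off the support of $W$.

For a row $x$ corresponding to $w$, separate the event that the four sources of $w$ vanish. Conditional Jensen on the complement gives

$$\mathbb E|\langle x,s\rangle|\ge\mathbb E|\langle x_{\rm on},s\rangle|+\pi_0^4\,\mathbb E|\langle x_{\rm off},s\rangle| .$$

By symmetry, $\mathbb E[\operatorname{sign}(\langle w,s\rangle)s]=\nu w$, so the first term is at least $\nu\langle w,x\rangle$. Since $\mathbb E|\langle\cdot,s\rangle|$ is a norm, there is $c>0$ such that

$$\mathbb E\|Xs\|_1\ge\nu\langle W,X\rangle+c\|X_{\rm off}\|, \tag{14}$$

with equality at positive multiples of $W$.

*Local minimality.* Let $a$ be the largest root of $a(1-a^2)=\lambda\nu/2$, so that $a^2>0.94$. Expand $\Phi$ at $aW$ using (14). The terms linear in $\langle W,V\rangle$ cancel, and (13) gives

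$$\Phi(aW+V)-\Phi(aW)\ge\Big(\frac{a^2}{24}-\frac{1-a^2}2\Big)\|V_{\rm on}\|^2+\frac{\lambda c}2\|V_{\rm off}\|-O\big(\|V\|\|V_{\rm off}\|+\|V\|^3\big).$$

The first coefficient is positive, so the difference is positive for all small $V\neq0$.

For $J_{\rm orth}$, feasibility of $W+V$ means $W^\top V+V^\top W=-V^\top V$. By (13), $\|V\|=O(\|V_{\rm off}\|)$ for small feasible $V$. By (14), the objective increases by at least $c\|V_{\rm off}\|-\nu\|V\|^2/2$, which is positive for small feasible $V\ne0$. ∎

## 5 Conclusion

For i.i.d. non-Gaussian Pólya frequency sources and $\lambda\le1/10$, a stationary point of population RICA either consists of true sources or can be improved by a perturbation of rank two. This shows what a stationarity guarantee such as that of [11] provides in this model. The same comparison of curvatures excludes spurious local minima for Infomax and orthogonal ICA with these sources. Sources with exact zeros mark a limit of the phenomenon.

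Several questions remain open. We have not shown that a delayed method avoids the saddles, and Corollary 6 gives no sample size. For RICA, larger penalties and sources with different laws are not covered.
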